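# Densities that are functions of their Gaussian kernel depth: multimodal examples and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fraiman, Liu and Meloche (1997) showed that, under regularity conditions, a density which is a function of a data depth can be estimated at a univariate rate. For the APL depth $K_\gamma*f$, they suggested that only ellipsoidal densities satisfy $f=g(K_\gamma*f)$. We disprove this for the Gaussian kernel in every dimension $p\ge2$, by constructing smooth solutions with arbitrarily many modes. We then consider the solutions supported in the unit cube whose link $g$ has $s\ge2$ derivatives satisfying fixed, sufficiently large weighted bounds. For fixed $p$ and small $\gamma$, their minimax $L_1$ risk is $n^{-s/(2s+1)}+\min\{1,(n\gamma^p)^{-1/2}\}$, up to powers of $\log(1/\gamma)$. Thus no estimator avoids the $p$-dimensional cost of estimating the depth.

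*Key words:* Data depth, multivariate density estimation, minimax lower bound, rigid framework.

*AMS subject classification:* 62G07, 62C20, 45G10.

## 1 Introduction

Suppose that we observe $n$ independent points with density $f$ on $\mathbb R^p$, $p\ge2$. Fraiman, Liu and Meloche (1997) proposed to escape the curse of dimensionality through the model $f=g\circ D$, where $D$ is a depth of $f$ and $g$ is an unknown function, which we call the *link*. If $D$ can be estimated at rate $n^{-1/2}$, then under their regularity conditions the univariate rate $n^{-2/5}$ is attained at a fixed point, as if $D$ were known.

One of their candidates is the APL depth $D=K_\gamma*f$ of Fraiman and Meloche (1999). It leads to the equation
$$f=g(K_\gamma*f).\tag{1}$$
They observed that, although this depth can have non-convex contours, (1) seems to have only ellipsoidal solutions. If that were so, the model would add nothing to the ellipsoidal one, and its contours would be described by finitely many parameters whatever the value of $\gamma$.

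Except in Example 2, $K_\gamma$ is the $N(0,\gamma^2I)$ density.

**Example 1** *The density $K_\sigma$ solves (1) with $g(t)$ proportional to $t^{1+\gamma^2/\sigma^2}$. For $\sigma=\gamma/\sqrt7$ the exponent is $8$.*

**Example 2** *If the kernel and a solution both have bounded support, then an equal mixture of distant translates of that solution is again a solution, because the translates do not interact.*

Example 2 shows that the question has substance only for kernels of unbounded support, and there the obstruction is real. With the Gaussian kernel, a nondecreasing link forces a compactly supported solution to be spherical (Proposition 1). With the logarithmic kernel in the plane, Gómez-Serrano, Park, Shi and Yao (2021) proved radial symmetry of smooth, nonnegative, compactly supported stationary states without any monotonicity assumption.

We show that the Gaussian model is nevertheless large. We start from a mixture of the densities of Example 1, centred at the vertices of a rigid framework, and turn it into an exact solution by an exponentially small change of the link. The vertices can be moved independently of each other. This gives a minimax lower bound, which a depth-based estimator matches up to logarithms.

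Univariate rates are known for ellipsoidal densities (Stute and Werner, 1991; Liebscher, 2005) and for log-concave densities with homothetic contours of known shape (Xu and Samworth, 2021). We know of no earlier minimax result for (1). The closest non-radial examples that we know are those of Gómez-Serrano (2019). They are indicators of slightly deformed planar annuli, for singular Riesz kernels.

Our construction uses the Lyapunov–Schmidt method for gluing bumps along networks, as developed by Musso, Pacard and Wei (2012) and Ao, Musso, Pacard and Wei (2016). Removing the last multipliers by Euclidean invariance is also a standard gluing device. In those papers the equation is fixed, and forces are balanced by using bumps of both signs, which a density cannot have. Here we prescribe the positions and solve for the link. The main new step is Lemma 2, which shows that one function of one variable can act separately on every edge of the framework.

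## 2 Main Results

All proofs are in the Appendix. We fix $p\ge2$ and an integer $s\ge2$. The first statement is an instance of the classical moving plane method (see Chen, Li and Ou, 2006), included for contrast.

**Proposition 1** *A compactly supported density that satisfies (1) with a nondecreasing link is spherically symmetric about its mean.*

Let $\mathcal F_s(\gamma,M)$ be the class of densities that vanish outside $\mathbb I=[-\frac12,\frac12]^p$ and satisfy (1) for some $g\in C^s[0,\infty)$ with
$$|g'(t)|+|g''(t)|+t^{s-1}|g^{(s)}(t)|\le M\qquad(t\ge0).\tag{2}$$
The weight $t^{s-1}$ makes the last term invariant under a change of the unit of length.

Consider points $z_1,\dots,z_N\in\mathbb R^p$, $N\ge2$, and a set $E$ of pairs of them, called edges. A *rigid motion* is a vector field $\xi(z)=c+\Omega z$ with $\Omega$ skew-symmetric. Let $\mathcal M\subset(\mathbb R^p)^N$ be the space of the vectors $(\xi(z_i))_i$, and let $P$ be the orthogonal projection onto $\mathcal M^\perp$. Let $\nu_{ij}\in\mathcal M^\perp$ have $i$th block $(z_i-z_j)/|z_i-z_j|$, the opposite vector as $j$th block, and zeros elsewhere. Our assumptions involve a number $Q\ge N$.

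**A1:** $1\le|z_i-z_j|\le Q$ for all $i\ne j$.

**A2:** The length of each edge is at most $1.01$, and it differs by at least $1/Q$ from the distance between any other pair of points.

**A3:** $|P\zeta|^2\le Q^2\sum_{e\in E}(\nu_e\cdot\zeta)^2$ for all $\zeta\in(\mathbb R^p)^N$, and $\|\Omega\|\le Q\,|(\xi(z_i))_i|$ for all rigid motions.

Assumption **A3** is a quantitative form of infinitesimal rigidity. All three assumptions hold, for some $Q$, for the $p+1$ vertices of a simplex that is close to regular and has distinct edge lengths in $[1,1.01]$. Lemma 3 gives arbitrarily large examples with $Q=O(N^4)$.

**Theorem 1** *There are constants $C_0$ and $M_0$, depending only on $p$ and $s$, with the following property. Assume **A1**–**A3**, let $L\ge\sqrt{C_0\log Q}$ and $\gamma>0$, and put $\lambda=\gamma\sqrt{8/7}$. Then (1) holds for a $C^\infty$ density $f$ and a nonnegative $C^\infty$ link $g$ such that:*

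*(a) $f$ vanishes outside the balls of radius $\lambda L$ about the points $\lambda Lz_i$, and*
$$\Big\|f-\frac1N\sum_{i=1}^NK_{\gamma/\sqrt7}(\cdot-\lambda Lz_i)\Big\|_1\le e^{-L^2/4};$$

*(b) $f$ has at least $N$ modes and is not ellipsoidal;*

*(c) for some $\beta>0$, we have $8^{p/2}K_\gamma*f\le2\beta$ and $g(t)=\beta G(8^{p/2}t/\beta)$, where $\|G(t)-t^8\|_{C^2[0,2]}\le e^{-L^2/200}$;*

*(d) if $f$ vanishes outside $\mathbb I$, then $f\in\mathcal F_s(\gamma,M_0)$.*

By (c), the conclusion of Proposition 1 fails for links that, after scaling, are arbitrarily close in $C^2$ to an increasing one. Moreover, as $\gamma\to0$ the model places no restriction on the large-scale shape of the distribution.

**Corollary 1** *For every probability measure $\mu$ on $\mathbb R^p$ there are smooth, compactly supported densities $f_\gamma=g_\gamma(K_\gamma*f_\gamma)$, with smooth links, that converge weakly to $\mu$ as $\gamma\to0$.*

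We now turn to the minimax risk
$$R_n(\gamma)=\inf_{\hat f}\ \sup_{f\in\mathcal F_s(\gamma,M)}\mathrm E\|\hat f-f\|_1,$$
where the estimator may use $\gamma$, $s$ and $M$.

**Theorem 2** *There are $M_1,\gamma_1,c>0$, depending only on $p$ and $s$, such that for $M\ge M_1$, $0<\gamma\le\gamma_1$ and all $n\ge1$, with $\ell=\log(1/\gamma)$,*
$$c\left[n^{-\frac s{2s+1}}+\min\Big\{1,\frac{\ell^{-p/4}}{\sqrt{n\gamma^p}}\Big\}\right]\le R_n(\gamma)\le C\left[\Big(\frac\ell n\Big)^{\frac s{2s+1}}+\frac1{\sqrt{n\gamma^p}}\right].$$
*Here $C$ depends only on $p$, $s$ and $M$.*

The first term is the cost of estimating the link. The second is the $L_1$ error of the sample depth, and additional smoothness of the link does not remove it. Table 1 shows the consequences for two derivatives.

Table 1: The minimax risk for $s=2$ and $\gamma=n^{-a}$, up to logarithmic factors.

| Range of $a$ | $R_n(\gamma)$ |
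|---|---|
| $0<a\le1/(5p)$ | $n^{-2/5}$, the univariate rate |
| $1/(5p)<a<1/p$ | $n^{-(1-ap)/2}$ |
| $a=1/(p+4)$, the usual kernel bandwidth | $n^{-2/(p+4)}$, the usual $p$-variate rate |
| $a>1/p$ | bounded away from $0$ |

## 3 Illustration

The following description is informal and is not used in the proofs. Take two bumps of unit scale at a large distance $d$. With the link $t^8$ they attract each other, so there is no equilibrium.

Their depth has a saddle at the midpoint, at a level of about $e^{-d^2/8}$. This is far larger than the attraction, which is about $e^{-7d^2/16}$. A small change of the link at the saddle level can therefore cancel the attraction while hardly disturbing the depth.

With many bumps, edges of different lengths have their saddles at different levels, so the link can address them one at a time. Rigidity ensures that forces along the edges can cancel any load with zero resultant and zero torque. To keep the link nonnegative we add a small constant to it, cut off at a still lower level. A constant exerts no force.

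## 4 Conclusion

For the Gaussian kernel, the APL model is much larger than the spherical one, and its size has a statistical price. Up to logarithms, with a twice differentiable link, about $\gamma^{-p}$ observations are needed before the worst-case risk is small, and about $\gamma^{-5p}$ before the univariate rate takes over.

This does not contradict the limit theorems of Fraiman, Liu and Meloche, which keep $f$ and $\gamma$ fixed and exclude multimodal densities. Our class imposes uniform smoothness on the link only, and the densities in the lower bound vary on the scale $\gamma$. We have not determined the logarithmic factors, nor whether there is a non-ellipsoidal solution with a unimodal depth.

## Appendix: Proofs

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p$ and $s$.

**Proof of Proposition 1:** Write $D=K_\gamma*f$, and let $x^t$ be the reflection of $x$ in the plane $\{x_1=t\}$. Call $t$ good if $f(x^t)\ge f(x)$ for almost all $x$ with $x_1>t$. The good values form a nonempty closed set that is bounded below. Let $t$ be its minimum. We have
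$$D(x^t)-D(x)=\int_{y_1>t}\{K_\gamma(x-y)-K_\gamma(x^t-y)\}\{f(y^t)-f(y)\}\,dy.$$
Suppose that $f$ is not symmetric about this plane. Then $D(x^t)>D(x)$ for $x_1>t$, and $\partial_1D<0$ on the plane. So the function $(r,x)\mapsto(D(x^r)-D(x))/(x_1-r)$, extended by continuity, is positive at $r=t$. It remains positive on the support of $f$ for $r$ near $t$. Since $g$ is nondecreasing, all such $r$ are good, a contradiction.

Thus $f$ has a plane of symmetry in every direction, and each of these planes contains the mean. □

**Notation for Theorem 1.** Put
$$\phi(x)=e^{-|x|^2/2},\qquad k=8^{p/2}K_{\sqrt{7/8}},$$
so that $k*\phi^8=\phi$. We shall solve $u=k*G(u)$ and then rescale. Let
$$x_i=Lz_i,\quad\phi_i=\phi(\cdot-x_i),\quad U=\sum_i\phi_i,\quad\mathcal O=\bigcup_iB(x_i,L),\quad\eta=e^{-L^2/100}.$$

We write $X\lesssim Y$ for $X\le(QL)^CY$. If $C_0$ is large, then $L$ is large and each of the finitely many factors $(QL)^C$ below is at most $\eta^{-1/10}$. In particular $U\le3/2$ everywhere and $U\le\eta^{49}$ outside $\mathcal O$.

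For $i\ne j$, completing the square gives
$$\phi_i^7\phi_j\le\eta^{43},\qquad\phi_i^6\phi_j\le\eta^{42},\qquad\int\phi_i^7\phi_j^{1/2}\le C\eta^{23}.\tag{3}$$
The exact exponents are $7/16$, $3/7$ and $7/30$ times $-|x_i-x_j|^2$.

Let $C_b$ be the space of bounded continuous functions on $\mathbb R^p$, with the supremum norm $\|\cdot\|$. For $v,W\in C_b$ define
$$\pi_i(v)=\int\phi_i^7\,v\,\nabla\phi_i,\qquad S_iv=k*(8\phi_i^7v)-\pi_i(v)\cdot\nabla\phi_i,\qquad J_i(W)=\int W\,\nabla\phi_i .$$
Write $\pi=(\pi_i)_i$, $J=(J_i)_i$ and $\kappa=\int\partial_1\phi\;\partial_1(\phi^8)>0$.

**Lemma 1** *The operator $\mathcal A=I-\sum_iS_i$ is invertible on $C_b$. If $v=\mathcal A^{-1}(k*W)$, then*
$$\|v\|\lesssim\|W\|,\qquad|\kappa\pi(v)-J(W)|\lesssim\eta^{23}\|W\|.$$

**Proof:** We have
$$|S_iv|\le C\|v\|\phi_i^{1/2},\qquad\|S_iv\|+\|\nabla S_iv\|\le C\int\phi_i^7|v|,\tag{4}$$
so $S_i$ is compact. Since $k$ is even and $k*\nabla(\phi_i^8)=\nabla\phi_i$,
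$$\int(v-S_iv)\,\nabla(\phi_i^8)=\kappa\,\pi_i(v).\tag{5}$$

Suppose that $v=S_iv$, and move the origin to $x_i$. By (5), $\pi_i(v)=0$, so $v=k*(8\phi^7v)$. For $\psi=v/\phi$ this reads
$$\psi(x)=8\,\mathrm E\,\psi\big(x/8+\sqrt7Z/8\big),\qquad Z\sim N(0,I).$$
The expectation is the Mehler operator on $L_2(N(0,I/9))$, a space that contains $\psi$. It has eigenvalue $8^{-j}$ on the Hermite polynomials of degree $j$, and these form a basis. Hence $v=b\cdot\nabla\phi$ for some $b\in\mathbb R^p$, and $\pi_i(v)=0$ gives $b=0$. By the Fredholm alternative $R_i=(I-S_i)^{-1}$ exists, and its norm depends only on $p$.

Put $\mathcal B=I+\sum_iS_iR_i$. Then
$$\mathcal{AB}=I-\sum_{i\ne j}S_iS_jR_j,\qquad\mathcal{BA}=I-\sum_{i\ne j}R_iS_iS_j.$$
By (3) and (4), $\|S_iS_j\|\le C\eta^{23}$ for $i\ne j$. So $\mathcal A$ is invertible and $\|\mathcal A^{-1}\|\le CN$.

Finally, integrate $\mathcal Av=k*W$ against $\nabla(\phi_i^8)$. By (5),
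$$\kappa\pi_i(v)-J_i(W)=\sum_{j\ne i}\int S_jv\,\nabla(\phi_i^8),$$
and (3) and (4) give the last claim. □

**Lemma 2** *There is a linear map $a\mapsto h_a$ from $\mathcal M^\perp$ to $C^\infty(\mathbb R)$ such that $h_a(t)=0$ for $t\le\eta^{13}$,*
$$|h_a^{(j)}(t)|\lesssim|a|\,t^{-j-1}\qquad(0<t\le3,\ 0\le j\le s),$$
*and $|J(h_a(U))-a|\le|a|/4$.*

**Proof:** *Step 1: the force within a pair.* For a smooth function $\omega$ that vanishes near $-\infty$, let
$$H\omega(r)=\int_{\mathbb R^{p-1}}\omega(r-|y'|^2/2)\,dy'.$$
The same integral over $\mathbb R^2$ equals $2\pi\int_{-\infty}^r\omega$. Hence $H^2$ is $(2\pi)^{p-1}$ times $(p-1)$-fold integration from $-\infty$.

Take a pair with $|x_i-x_j|=d\in[L,QL]$. Choose coordinates $(y,y')\in\mathbb R\times\mathbb R^{p-1}$ in which $x_i=(d/2,0)=-x_j$. Then $\phi_i+\phi_j=\exp(A_d(y)-|y'|^2/2)$, where
$$A_d(y)=\log\big(2\cosh\tfrac{dy}2\big)-\tfrac{y^2}2-\tfrac{d^2}8=-\tfrac12\big(y-\tfrac d2\big)^2+\log(1+e^{-dy}).$$
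The part of $\partial_y\phi_i/(\phi_i+\phi_j)$ that is even in $y$ is $B_d(y)=\frac d4-\frac y2\tanh\frac{dy}2$. For $h(t)=\omega(\log t)/t$, symmetry therefore gives
$$\int h(\phi_i+\phi_j)\nabla\phi_i=\frac{x_i-x_j}d\int_{\mathbb R}H\omega(A_d(y))\,B_d(y)\,dy.\tag{6}$$

*Step 2: selecting one edge.* Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]$. Put $w=(QL)^{-20}$. For an edge $e=\{i,j\}$, let $d_e=|x_i-x_j|$ and
$$r_e=A_{d_e}(0)=\log2-\frac{d_e^2}8,\qquad\psi_e(r)=\psi\Big(\frac{r-r_e}w\Big),\qquad\omega_e=(2\pi)^{1-p}H\psi_e^{(p-1)}.$$
Then $H\omega_e=\psi_e$, so the last integral in (6) becomes
$$\Phi_e(d)=\int\psi_e(A_d(y))\,B_d(y)\,dy.$$

The integrand is even. Where it is nonzero we have $-0.13L^2\le A_d(y)\le-L^2/9$. For $y\ge0$, this places $y$ in one of the intervals
$$[0,\ d/2-L/3],\qquad[d/2+L/3,\ d/2+L].$$
On each of them $|B_d|\le d$, and $A_d'(y)=\frac d2\tanh\frac{dy}2-y$ has constant sign and satisfies
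$$|A_d'(y)|\ge\min(y,1).\tag{7}$$
Indeed, $A_d'\le-L/3$ on the second interval. On the first, $A_d'\ge L/3-de^{-d}\ge1$ when $y\ge1$, and the case $y\le1$ follows because $A_d'$ is concave and $A_d'(0)=0$. Also $|A_d''|\le d^2/4$, so
$$|A_d(y)-A_d(0)|\le d^2y^2/8.\tag{8}$$

Let $d$ be the distance of a pair other than $e$. By **A2**, $|A_d(0)-r_e|\ge L^2/(4Q)$. By (8), the integrand vanishes for $|y|\le1/(Q^2L)$. By (7), its support has measure at most $8wQ^2L$. Thus
$$|\Phi_e(d)|\le8Q^3L^2w.$$

Now let $d=d_e$. The same bound holds for the contribution of $|y|>1$. For $|y|\le1$ we have $B_d\ge d/8$, and (8) gives $\psi_e(A_d(y))=1$ for $|y|\le2\sqrt w/d$. Thus
$$\Phi_e(d_e)\ge\sqrt w/2-8Q^3L^2w\ge\sqrt w/4.$$
For every pair other than $e$, it follows that
$$|\Phi_e(d)|/\Phi_e(d_e)\le32\,Q^{-7}L^{-8}.\tag{9}$$

Define $h_e(t)=\omega_e(\log t)/(t\,\Phi_e(d_e))$ for $t>0$, and $h_e(t)=0$ otherwise. It vanishes for $t\le e^{r_e-w}$. Since $1.01^2/8<0.13$, it vanishes for $t\le\eta^{13}$. For $r\le\log3$, the integral defining $\omega_e(r)$ is confined to $|y'|\le L$. Hence $|h_e^{(j)}(t)|\lesssim t^{-j-1}$ for $0<t\le3$ and $j\le s$.

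*Step 3: only pairs matter.* Fix $i$, write $h=h_e$, and put
$$\Delta=h(U)-h(\phi_i)-\sum_{j\ne i}\{h(\phi_i+\phi_j)-h(\phi_i)\}.$$
The squared distances from any point to three centres add up to at least $L^2$. So at each point, at most two of the $\phi_j$ exceed $\eta^{16}>e^{-L^2/6}$.

Where $\phi_i\le\eta^{16}$, we have $|\nabla\phi_i|\lesssim\eta^{16}$ and $|\Delta|\lesssim\eta^{-13}$. At any other point, choose $j\ne i$ such that $\phi_l\le\eta^{16}$ for all $l\ne i,j$. There
$$|\Delta|\le|h(U)-h(\phi_i+\phi_j)|+\sum_{l\ne i,j}|h(\phi_i+\phi_l)-h(\phi_i)|\le2N\eta^{16}\sup_{\phi_i\le t\le3}|h'(t)|\lesssim\frac{\eta^3}{\phi_i},$$
while $|\nabla\phi_i|\le L\phi_i$. In both cases $|\Delta\nabla\phi_i|\lesssim\eta^3$.

Moreover $\Delta=0$ outside $\mathcal O$, and $\int h(\phi_i)\nabla\phi_i=0$ by symmetry. With (6), this gives
$$\Big|J(h_e(U))-\sum_{i<j}\frac{\Phi_e(|x_i-x_j|)}{\Phi_e(d_e)}\,\nu_{ij}\Big|\lesssim\eta^3.$$
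By (9), $|J(h_e(U))-\nu_e|\le Q^{-5}$.

*Step 4: combining the edges.* By **A3** and duality, every $a\in\mathcal M^\perp$ can be written as $\sum_{e\in E}a_e\nu_e$, with $(a_e)$ linear in $a$ and $\sum a_e^2\le Q^2|a|^2$. Since $|E|\le Q^2$, we get $\sum|a_e|\le Q^2|a|$. Take $h_a=\sum a_eh_e$. Then $|J(h_a(U))-a|\le Q^{-3}|a|\le|a|/4$. □

**Proof of Theorem 1:** *Step 1: the links.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\tau=\eta^{14}$, $\varepsilon=\eta^{29}$ and
$$\mathcal K=\{(v,a)\in C_b\times\mathcal M^\perp:\ \|v\|\le\eta^{28},\ |a|\le\eta^{42.5}\}.$$
For such $a$, define
$$G_a(t)=\chi(t/\tau)(t^8+\varepsilon)+h_a(t),\qquad q_a(t)=G_a(t)-t^8.$$
By Lemma 2, $|h_a^{(j)}(t)|\le\varepsilon t^{-j}$ on $(0,3]$, and $h_a$ vanishes unless $\chi(t/\tau)=1$. Hence $G_a\ge0$ on $(-\infty,3]$, $G_a=0$ on $(-\infty,\tau]$, and
$$|q_a^{(j)}(t)|\le C\varepsilon\max(t,\tau)^{-j}\qquad(-\tau\le t\le3,\ 0\le j\le s).\tag{10}$$

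*Step 2: a fixed point.* For $(v,a)\in\mathcal K$, let
$$W=G_a(U+v)-\sum_i\phi_i^8-8v\sum_i\phi_i^7,\qquad\tilde v=\mathcal A^{-1}(k*W),\qquad\tilde a=a-\kappa P\pi(\tilde v).$$
We claim that $(\tilde v,\tilde a)\in\mathcal K$. Write $W=h_a(U)+\varepsilon\chi(U/\tau)+W_0$, where
$$W_0=\Big[(U+v)^8-\sum_i\phi_i^8-8v\sum_i\phi_i^7\Big]+\big[q_a(U+v)-q_a(U)\big]+(\chi(U/\tau)-1)U^8.$$

At any point, each mixed monomial in the expansion of $U^m$ is at most $\phi_i^{m-1}\phi_j$, where $\phi_i\ge\phi_j$ are the two largest terms of $U$. By (3), the first bracket is $\lesssim\eta^{43}+\eta^{42}\|v\|+\|v\|^2$ in absolute value. By (10), the second is bounded by $C(\varepsilon/\tau)\|v\|\le C\eta^{43}$. The last term is bounded by $C\tau^8$. Thus
$$\|W_0\|\lesssim\eta^{43},\qquad\|W\|\le C\eta^{29}.$$
Lemma 1 now gives $\|\tilde v\|\le\eta^{28}$.

Since $\int\nabla\phi_i=0$,
$$|J_i(\varepsilon\chi(U/\tau))|=\varepsilon\Big|\int(1-\chi(U/\tau))\nabla\phi_i\Big|\le\varepsilon\int_{\phi_i\le2\tau}|\nabla\phi_i|\lesssim\varepsilon\tau=\eta^{43}.$$
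By Lemma 1, $|\kappa\pi(\tilde v)-J(h_a(U))|\lesssim\eta^{43}$. By Lemma 2, $|\tilde a|\le|a|/4+\eta^{42.9}\le\eta^{42.5}$. This proves the claim.

The map $(v,a)\mapsto(\tilde v,\tilde a)$ is continuous. Since $|W|\le C\mathbf 1_{\mathcal O}+C\sum_i\phi_i^7$, the functions $k*W$ are bounded, equicontinuous and uniformly small at infinity. So the map has relatively compact range, and Schauder's theorem gives a fixed point $(v,a)$.

Put $u=U+v$, $F=G_a(u)$ and $b=\pi(v)$. The fixed point equations read
$$u+\sum_ib_i\cdot\nabla\phi_i=k*F,\qquad Pb=0.\tag{11}$$
In particular $u$ and $F$ are smooth. Also $u\le2$, $F\ge0$, $F=0$ outside $\mathcal O$, and
$$\Big\|F-\sum_i\phi_i^8\Big\|\lesssim\eta^{28}.\tag{12}$$

*Step 3: $b=0$.* Since $b\in\mathcal M$, we have $b_i=\xi(x_i)$ for a rigid motion $\xi$. By **A3**, its linear part $\Omega$ satisfies $\|\Omega\|\le Q|b|$.

The field $\xi$ is divergence free, so $\int G_a(u)\,\xi\cdot\nabla u=0$. The kernel is radial and $(\xi(x)-\xi(y))\cdot(x-y)=0$, so
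$$\int F\,\xi\cdot\nabla(k*F)=\frac12\iint F(x)F(y)\,(\xi(x)-\xi(y))\cdot\nabla k(x-y)\,dx\,dy=0.$$
It follows from (11) that
$$\sum_i\int F\,\xi^{\mathrm T}(\nabla^2\phi_i)\,b_i=0.$$

In the $i$th term, write $\xi(x)=b_i+\Omega(x-x_i)$ and replace $F$ by $\phi_i^8$. The part containing $\Omega$ is then odd about $x_i$ and integrates to zero. The rest equals $-\kappa|b_i|^2$. Since $(1+|x-x_i|)|\nabla^2\phi_i|\le C\phi_i^{1/2}$, (3) and (12) show that the replacement costs $\lesssim\eta^{23}|b|^2$. Thus $\kappa|b|^2\lesssim\eta^{23}|b|^2$, which forces $b=0$. We have solved $u=k*G_a(u)$.

*Step 4: rescaling.* Let $G(t)=(1-\chi(t-1))G_a(t)$. It equals $G_a$ for $t\le2$ and vanishes for $t\ge3$. Put
$$\beta=\Big(\lambda^p\int F\Big)^{-1},\qquad f(x)=\beta F(x/\lambda).$$
Then $K_\gamma*f(x)=8^{-p/2}\beta\,u(x/\lambda)$, so (1) holds with $g(t)=\beta G(8^{p/2}t/\beta)$.

Integrating (12) over $\mathcal O$, and the Gaussian tails outside $\mathcal O$, gives $\|F-\sum_i\phi_i^8\|_1\lesssim\eta^{28}$. Since $e^{-L^2/4}=\eta^{25}$, this proves (a).

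By (12), $F(x_i)>1/2$ for every $i$, and $F<1/2$ outside the disjoint open balls $B(x_i,1)$. So each ball contains a mode. If $F$ were ellipsoidal, its ellipsoid through $x_i$, being connected, would lie in $B(x_i,1)$. The common centre would then lie in all of these balls, which is impossible. This proves (b).

Part (c) follows from (10), because $\varepsilon/\tau^2=\eta$. Also by (10), the functions $G$, $G'$, $G''$ and $t^{s-1}G^{(s)}$ are bounded by $C$. So the left side of (2) is at most $C(1+1/\beta)$. If $f$ vanishes outside $\mathbb I$, then $1=\int f\le C\beta$, and (d) follows. □

To obtain large frameworks, let $B$ be a $p\times p$ matrix whose columns are unit vectors with mutual inner products $1/2$. Let $e_1,\dots,e_p$ be the standard basis, and put
$$\Gamma=\{m\in\mathbb Z^p:\ m_1,\dots,m_p\ge0,\ m_1+\dots+m_p\le2\}.$$

**Lemma 3** *There is $\delta=\delta(p)>0$ with the following property. Let $Y\subset\mathbb Z^p$ be finite, nonempty and connected by nearest-neighbour steps. Let $V=Y+\Gamma$, $N=|V|$ and $0\le t\le\delta$. Then there are points $z_m$, $m\in V$, with $|z_m-1.005Bm|\le\delta$, such that each of the configurations*
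$$z^\theta_m=z_m+\theta_mte_1,\qquad\theta\in\{0,1\}^V,$$
*satisfies **A1**–**A3** with $Q=CN^4$.*

**Proof:** Take as edges the pairs with $|B(m-m')|=1$. They include the pairs whose difference is $e_a$ or $e_a-e_b$. Every $|Bm|^2$ is an integer. So if $\delta\le1/800$, the edges have lengths in $[1,1.01]$, and all other distances exceed $1.4$. The graph is connected, so **A1** holds.

We first check that the unperturbed cell $B\Gamma$ is infinitesimally rigid. Suppose that $\nu_e\cdot\zeta=0$ for all of its edges. Put $\sigma(m)=B^{\mathrm T}\zeta_m$, and let $\partial_a$ be the forward difference in direction $e_a$. The edges of the simplex $\{m,m+e_1,\dots,m+e_p\}$ give
$$\partial_a\sigma_b(m)+\partial_b\sigma_a(m)=0\qquad\text{for }m\in\{0,e_1,\dots,e_p\}.$$
The array $\partial_c\partial_a\sigma_b(0)$ is thus symmetric in $(c,a)$ and antisymmetric in $(a,b)$, so it vanishes. Hence $\sigma$ is affine on $\Gamma$ with skew-symmetric linear part, and $\zeta$ is the restriction of a rigid motion.

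By continuity, if $\delta$ is small, every perturbed cell $m+\Gamma$ satisfies **A3** with a constant depending only on $p$. This already gives the bound on $\Omega$ for the whole configuration.

Now let $\zeta$ be arbitrary, and put $\rho^2=\sum_e(\nu_e\cdot\zeta)^2$. On each cell $m+\Gamma$, $m\in Y$, the vector $\zeta$ is within $C\rho$ of a rigid motion $\xi_m$. The cells of $m$ and $m+e_a$ share the nearly regular simplex indexed by $m+e_a+\{0,e_1,\dots,e_p\}$. Their rigid motions therefore differ by at most $CN\rho$ on the whole configuration. Summing along paths in $Y$ gives $|P\zeta|\le CN^3\rho$. This proves **A3**.

For **A2**, choose the $z_m$ independently and uniformly in their balls. Of two distinct edges, the first has an endpoint that is not on the second. Given all the other points, the length of the first edge has a density bounded by $C$. So for each of the at most $16$ values of $\theta$ at the endpoints, the two lengths are within $1/Q$ of each other with probability at most $C/Q$. There are fewer than $N^4$ pairs of edges, and a union bound completes the proof. □

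**Proof of Corollary 1:** Weak convergence is metrizable, so it suffices to treat the uniform distribution on distinct points $y_1,\dots,y_r$. Put $L=\sqrt{C_1\log(1/\gamma)}$ with $C_1$ large, and $\rho=1.005\lambda L$. Then $\rho\to0$.

Let $Y$ consist of $r$ lattice cubes of side $\lceil\rho^{-2/3}\rceil$, placed at the points $B^{-1}y_j/\rho$ and joined by paths with $O(1/\rho)$ sites. For small $\gamma$ we have $N\le\gamma^{-p}$, so Lemma 3 and Theorem 1 apply. Since $2p/3>1$, the paths carry a vanishing fraction of the centres. Each cube carries a fraction tending to $1/r$, located within $O(\rho^{1/3})$ of its point $y_j$. The result follows from Theorem 1(a). □

**Proof of Theorem 2:** We use two standard results.

*Assouad's lemma* (Tsybakov, 2009, Theorem 2.12). Let $f_\theta$, $\theta\in\{0,1\}^N$, be densities such that $\|f_\theta-f_{\theta'}\|_1$ is at least $\alpha$ times the Hamming distance between $\theta$ and $\theta'$. Suppose that for neighbouring $\theta,\theta'$ the laws of the sample are within $3/4$ in total variation. Then every estimator has maximal $L_1$ risk at least $\alpha N/16$.

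*The Vapnik–Chervonenkis bound* (Devroye and Lugosi, 2001, Chapters 3 and 4). Let $\mathcal V$ be a linear space of measurable functions of dimension at most $d$, and let $\mu_n$ be the empirical measure of $n$ independent points with law $\mu$. Then, with a universal constant $C$,
$$\mathrm E\sup_{v\in\mathcal V}|(\mu_n-\mu)\{v>0\}|\le C\sqrt{d/n}.$$

*The univariate term.* First let $\gamma=1$. Let $f(x)=\psi(|x|^2)$ be a density, where $\psi$ is constant near $0$, vanishes on $[1/4,\infty)$ and satisfies $\|\psi\|_{C^s}\le C$. Then $K_1*f(x)=\Psi(|x|^2)$, where
$$\Psi(r)=(2\pi)^{-p/2}e^{-r/2}\sum_{j\ge0}c_jr^j,\qquad c_0\ge e^{-1/8},\quad0\le c_j\le1/(2j)!.$$
The Hessian of $\log(K_1*f)$ is $-I$ plus the covariance matrix of a distribution on $B(0,1/2)$. It is therefore at most $-\frac34I$, which gives $\Psi'\le-\frac38\Psi$.

So on $[0,1]$ we have $\Psi'\le-c$, and the derivatives of $\Psi$ up to order $s$ are bounded by $C$. Hence $g=\psi\circ\Psi^{-1}$, extended by a constant beyond $\Psi(0)\le1$, is a link for $f$ that satisfies (2) with a constant $C$. For $\gamma\le1$, the density $\gamma^{-p}f(\cdot/\gamma)$ has the link $\gamma^{-p}g(\gamma^pt)$. It thus belongs to $\mathcal F_s(\gamma,M_1)$ for a suitable $M_1\ge M_0$. This scaling does not change $L_1$ risks.

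Fix one such profile $\psi_0$ that is constant and positive on $[0,1/8]$. Fix a nonzero $\omega\in C_c^\infty(0,1)$ with integral zero. For $m=\lceil n^{1/(2s+1)}\rceil$ and a small constant $c_1$, put
$$\psi_\theta(r)=\psi_0(r)+c_1m^{-s}r^{1-p/2}\sum_{j=m}^{2m-1}\theta_j\,\omega(16mr-j).$$
These are profiles of densities of the kind just described. Their $L_1$ distances are at least $cm^{-s-1}$ times the Hamming distance. The Kullback–Leibler divergence between neighbours is at most $Cc_1^2m^{-2s-1}\le1/n$. Pinsker's inequality and Assouad's lemma give $R_n(\gamma)\ge cn^{-s/(2s+1)}$.

*The $p$-dimensional term.* Let $L=\sqrt{C_1\ell}$, where $C_1\ge4p(2s+2)+4$ is large. Let $Y=\{0,\dots,m-1\}^p$, where now $m=\lfloor c_2/(\gamma L)\rfloor$ with $c_2$ small. If $\gamma_1$ is small, the number $N=|Y+\Gamma|$ satisfies
$$c\gamma^{-p}\ell^{-p/2}\le N\le\gamma^{-p}.$$
It suffices to prove that $R_n(\gamma)\ge c\rho$, where $\rho=\frac13\min(1,\sqrt{N/n})$. If $n\ge N^{2s+1}$, this follows from the univariate term. We may therefore assume that $n<N^{2s+1}$, and then
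$$nNe^{-L^2/4}\le\gamma.\tag{13}$$

Apply Lemma 3 with $t=\rho/L$, and then Theorem 1 to each configuration $z^\theta$. Since $c_2$ is small, the resulting densities vanish outside $\mathbb I$. They thus belong to $\mathcal F_s(\gamma,M_0)$. Measure lengths in units of $\lambda$ and call these densities $f_\theta$. Then
$$\|f_\theta-\bar f_\theta\|_1\le e^{-L^2/4},\qquad\bar f_\theta=\frac1N\sum_iK_{1/\sqrt8}(\cdot-Lz_i-\theta_i\rho e_1).$$

For neighbouring $\theta,\theta'$, convexity bounds the Kullback–Leibler divergence between $\bar f_\theta$ and $\bar f_{\theta'}$ by $4\rho^2/N$. By Pinsker's inequality and (13), the total variation distance between samples from $f_\theta$ and $f_{\theta'}$ is at most
$$\sqrt{2n\rho^2/N}+ne^{-L^2/4}\le\sqrt2/3+\gamma\le3/4.$$

On the ball $B(Lz_i,2)$, the components other than the $i$th add up to at most $Ce^{-L^2}$. So whenever $\theta_i\ne\theta_i'$,
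$$\int_{B(Lz_i,2)}|f_\theta-f_{\theta'}|\ge\frac{c\rho}N-Ce^{-L^2/4}\ge\frac{c\rho}{2N},$$
by (13) and $\rho\ge1/(3n)$. These balls are disjoint, and Assouad's lemma gives $R_n(\gamma)\ge c\rho$.

*The upper bound.* Constants may now depend on $M$. The zero estimator has risk $1$, so we may assume that $n\ge\ell\ge2$. Let $\hat D$ be the sample APL depth of the first $n'=\lfloor n/2\rfloor$ observations, that is, the average of the functions $K_\gamma(\cdot-X_i)$. Then $0<\hat D\le\gamma^{-p}$ and $\int\hat D=1$. With $D=K_\gamma*f$,
$$\mathrm E\int_{\mathbb I}|\hat D-D|\le\Big(\int\operatorname{Var}\hat D\Big)^{1/2}\le(n'\gamma^p)^{-1/2}.\tag{14}$$

Put $m=\lceil(n/\ell)^{1/(2s+1)}\rceil$. For each integer $j$ with $m^{-s}\le2^j<2\gamma^{-p}$, split $(2^{j-1},2^j]$ into $m_j=\lceil m2^{\min(j,0)/s}\rceil$ equal intervals. Add the remaining interval next to $0$, whose length is less than $m^{-s}$. This covers $(0,\gamma^{-p}]$ by at most $Cm\ell$ intervals.

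By (2), Taylor polynomials of degree $s-1$ approximate $g$ on the intervals of the $j$th block to within $M2^{j-1}m_j^{-s}$. A constant approximates $g$ on the remaining interval to within $Mm^{-s}$. So there is a piecewise polynomial $g_0$ with
$$|g(t)-g_0(t)|\le Mm^{-s}(1+t).\tag{15}$$

Let $\mathcal V$ be the space of functions $h(\hat D)\mathbf 1_{\mathbb I}$, where $h$ is a polynomial of degree less than $s$ on each interval. Its dimension is at most $Cm\ell$. By (14) and (15), the function $v_0=g_0(\hat D)\mathbf 1_{\mathbb I}$ satisfies
$$\mathrm E\|v_0-f\|_1\le M(n'\gamma^p)^{-1/2}+2Mm^{-s}.$$

We select from $\mathcal V$ by the minimum distance method of Yatracos (1985). Let $\mu'$ be the empirical measure of the remaining observations, and put
$$T(v)=\sup_A\Big|\int_Av-\mu'(A)\Big|,$$
where $A$ runs over the sets $\{v'>0\}$ with $v'\in\mathcal V$. Choose $\hat f\in\mathcal V$ to minimize $T$ to within $1/n$. The sets $\{\hat f>v_0\}$ and $\{\hat f<v_0\}$ are both of this form, so
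$$\|\hat f-v_0\|_1\le2T(\hat f)+2T(v_0)\le4\|v_0-f\|_1+4T(f)+2/n.$$
Conditionally on $\hat D$, the Vapnik–Chervonenkis bound gives $\mathrm E\,T(f)\le C\sqrt{m\ell/n}$. Therefore
$$\mathrm E\|\hat f-f\|_1\le C\Big\{(n\gamma^p)^{-1/2}+m^{-s}+\sqrt{m\ell/n}\Big\},$$
and our choice of $m$ gives the stated bound. □

## References

[1] Ao, W., Musso, M., Pacard, F. and Wei, J. (2016). Solutions without any symmetry for semilinear elliptic problems. *J. Funct. Anal.* **270**, 884–956.

[2] Chen, W., Li, C. and Ou, B. (2006). Classification of solutions for an integral equation. *Comm. Pure Appl. Math.* **59**, 330–343.

[3] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.

[4] Fraiman, R., Liu, R. Y. and Meloche, J. (1997). Multivariate density estimation by probing depth. In *$L_1$-Statistical Procedures and Related Topics*, IMS Lecture Notes – Monograph Series, Vol. 31.

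[5] Fraiman, R. and Meloche, J. (1999). Multivariate L-estimation. *Test* **8**, 255–317.

[6] Gómez-Serrano, J. (2019). On the existence of stationary patches. *Adv. Math.* **343**, 110–140.

[7] Gómez-Serrano, J., Park, J., Shi, J. and Yao, Y. (2021). Symmetry in stationary and uniformly rotating solutions of active scalar equations. *Duke Math. J.* **170**, 2957–3038.

[8] Liebscher, E. (2005). A semiparametric density estimator based on elliptical distributions. *J. Multivariate Anal.* **92**, 205–225.

[9] Musso, M., Pacard, F. and Wei, J. (2012). Finite-energy sign-changing solutions with dihedral symmetry for the stationary nonlinear Schrödinger equation. *J. Eur. Math. Soc.* **14**, 1923–1953.

[10] Stute, W. and Werner, U. (1991). Nonparametric estimation of elliptically contoured densities. In *Nonparametric Functional Estimation and Related Topics*, Ed. G. Roussas, pp. 173–190. NATO ASI Series.

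[11] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

[12] Xu, M. and Samworth, R. J. (2021). High-dimensional nonparametric density estimation via symmetry and shape constraints. *Ann. Statist.* **49**, 650–672.

[13] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**, 768–774.
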